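\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bl}{\boldsymbol{l}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\prf}{\par\medskip\noindent\textit{Proof.}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{Sharp size bounds for ReLU networks\\ with linear weights using sparse grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

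\begin{document}
\maketitle

\begin{abstract}
Montanelli and Du approximated Korobov functions of $d$ variables to uniform accuracy $\epsilon$ by ReLU networks of size $\cO(\epsilon^{-1/2}|\log_2\epsilon|^{3(d-1)/2+1})$ whose weights depend linearly on the function. We prove that the least size of a network with this property has exact order $\epsilon^{-1/4}|\log_2\epsilon|^{3(d-1)/4}$, and that five layers attain it in every dimension. The lower bound holds at any depth. It follows from a general result: up to a constant factor, no method recovers Korobov functions in the uniform norm from fewer linear measurements than sparse grids do.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Deep learning represents functions of many variables as compositions of simple maps. A \textit{ReLU network} of \textit{depth} $L$ is a function
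\begin{equation}
f_N=A_{L+1}\circ\sigma\circ A_L\circ\cdots\circ\sigma\circ A_1:\R^d\to\R,
\end{equation}
where the $A_j$ are affine and $\sigma(t)=\max(0,t)$ acts on each component. Each scalar application of $\sigma$ is a \textit{unit}, and the number $N$ of units is the \textit{size}. The coefficients of the $A_j$, biases included, are the \textit{weights}.

A basic question is how large $N$ must be for a given class of functions and a given accuracy. Montanelli and Du \cite{MD} studied the unit ball $\cK$ of the Korobov space $X^{2,\infty}([0,1]^d)$, whose elements have bounded mixed derivatives of order two. Let
\begin{equation}\label{Meps}
M(\epsilon)=\epsilon^{-\frac12}|\log_2\epsilon|^{\frac32(d-1)},
\end{equation}
which is the order of the number of points in a sparse grid of accuracy $\epsilon$. Their theorem gives uniform accuracy $\epsilon$ on $\cK$ with depth $\cO(|\log_2\epsilon|\log_2d)$ and size $\cO(M(\epsilon)|\log_2\epsilon|\log_2d)$.\footnote{As in \cite{MD}, the dimension is fixed. Implied constants and the positive constants $c$ and $C$, which may change from line to line, depend only on $d$.}

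Their network has one more useful property. Its architecture is fixed, and each weight is either a constant or an explicit linear combination of a few values of $f$, so no training is needed. We say that a fixed architecture has \textit{linear weights} if each weight is a constant plus a linear functional of $f$.

\begin{table}[t]
\caption{\textit{Uniform approximation of $\cK$ by ReLU networks. Sizes are given up to constants. The rows for \cite{YL,YF} are their width--depth estimates at constant depth.}}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcll}
\toprule
& \textbf{Depth} & \textbf{Size} & \textbf{Weights}\\
\midrule
Montanelli--Du \cite{MD} & $\cO(|\log_2\epsilon|)$ & $\epsilon^{-\frac12}|\log_2\epsilon|^{\frac32(d-1)+1}$ & linear\\
Blanchard--Bennouna \cite{BB} & $2$ & $\epsilon^{-1}|\log_2\epsilon|^{\frac32(d-1)+1}$ & linear\\
Yang--Lu \cite{YL} & $C(d)$ & $\epsilon^{-\frac14}|\log_2\epsilon|^{\frac54(d-1)+2}$ & unrestricted\\
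Yang--Fan \cite{YF} & $C(d)$ & $\epsilon^{-\frac14}|\log_2\epsilon|^{\frac54(d-1)}$ & unrestricted\\
\midrule
Theorem 1 (upper bound) & $5$ & $\epsilon^{-\frac14}|\log_2\epsilon|^{\frac34(d-1)}$ & linear\\
Theorem 2 (lower bound) & any & $\epsilon^{-\frac14}|\log_2\epsilon|^{\frac34(d-1)}$ & linear\\
\bottomrule
\end{tabular}
\label{table}
\end{table}

Table \ref{table} lists some later results; related classes are treated in \cite{DN,LZ,Suzuki}. Yang and Lu \cite{YL} halved the power of $\epsilon$ by bit extraction, a technique that gives up linearity. Yang and Fan \cite{YF} then lowered the power of the logarithm. In the other direction, Blanchard and Bennouna \cite{BB} showed that continuous approximation methods need at least $c\,\epsilon^{-1/2}|\log_2\epsilon|^{(d-1)/2}$ parameters. This is smaller than \eqref{Meps} by a factor $|\log_2\epsilon|^{d-1}$. The gap matters because the logarithm is the only place where $d$ enters these rates.

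We will show that the least size of a ReLU network with linear weights and accuracy $\epsilon$ on $\cK$ satisfies
\begin{equation}\label{main}
N\asymp\sqrt{M(\epsilon)}=\epsilon^{-\frac14}|\log_2\epsilon|^{\frac34(d-1)},
\end{equation}
and that depth $5$ is enough. If only the output weights may depend on $f$, as in \cite{MD}, then the least size has order $M(\epsilon)$, and depth $3$ is enough.

The harder half of \eqref{main} is the lower bound. We prove that \textit{any} method with accuracy $\epsilon$ on $\cK$ needs $cM(\epsilon)$ linear measurements of $f$. In other words, the Gelfand widths of $\cK$ in the uniform norm have order $k^{-2}(\log k)^{3(d-1)}$. To our knowledge this was not known for any $d\ge2$; see \cite{DTU} for background. The closest result is in the recent preprint \cite{Smolyak}, which obtains the corresponding order for periodic mixed H\"older--Zygmund classes. Those classes are larger, since they bound each dyadic block of $f$ separately and do not bound the mixed derivative. A lower bound for them therefore does not apply to $\cK$.

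Section \ref{sec2} recalls sparse grids. The networks are built in Section \ref{sec3}, and their optimality is proved in Section \ref{sec4}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Korobov spaces and sparse grids}\label{sec2}

The facts in this section are standard \cite[Sect.~3]{BG}. We index basis functions by their supports and count levels from zero.

\subsection{Hierarchical basis}

Let $\Omega=[0,1]^d$. For $\bl\in\N_0^d$, put $|\bl|=l_1+\dots+l_d$, and let $\cD_{\bl}$ be the set of the $2^{|\bl|}$ dyadic boxes in $\Omega$ with sides $2^{-l_1},\dots,2^{-l_d}$. We call $\bl$ the \textit{level} of these boxes. A box $R\in\cD_{\bl}$ with center $\boldsymbol{c}$ has volume $|R|=2^{-|\bl|}$ and carries the hat function
\begin{equation}
\phi_R(\bx)=\prod_{j=1}^d\sigma\big(1-2^{l_j+1}|x_j-c_j|\big).
\end{equation}
It takes values in $[0,1]$, vanishes outside the interior of $R$, and has integral $2^{-d}|R|$.

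\subsection{Korobov spaces and the Green's function}

The space $X^{2,\infty}(\Omega)$ consists of the functions that vanish on $\partial\Omega$ and have bounded weak derivatives $D^{\boldsymbol{k}}f$ whenever $\max_jk_j\le2$. The class considered in \cite[Th.~1]{MD} is
\begin{equation}
\cK=\big\{f\in X^{2,\infty}(\Omega):|f|_{\boldsymbol2,\infty}\le1\big\},\qquad
|f|_{\boldsymbol2,\infty}=\bigg\|\frac{\partial^{2d}f}{\partial x_1^2\cdots\partial x_d^2}\bigg\|_\infty .
\end{equation}
Every $f\in\cK$ has a uniformly convergent expansion over all dyadic boxes,
\begin{equation}\label{expansion}
f=\sum_Rv_R\phi_R,\qquad |v_R|\le|R|^2 .
\end{equation}
The \textit{hierarchical coefficient} $v_R$ is a fixed linear combination of $3^d$ values of $f$.

We also need the Green's function of the mixed derivative,
\begin{equation}\label{green}
G(\bx,\by)=\prod_{j=1}^d\big(\min(x_j,y_j)-x_jy_j\big)=4^{-d}\sum_R|R|\,\phi_R(\bx)\phi_R(\by).
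\end{equation}
For $d=1$ the series is the hierarchical expansion in $x$, and the general case follows by taking products. If $g\in L^\infty(\Omega)$, then $Gg=\int_\Omega G(\cdot,\by)g(\by)\,d\by$ lies in $X^{2,\infty}(\Omega)$ and $|Gg|_{\boldsymbol2,\infty}=\|g\|_\infty$.

\subsection{Discretization}

The number of dyadic boxes of volume $2^{-n}$ is
\begin{equation}
M_n=2^n\binom{n+d-1}{d-1}\asymp2^n(n+1)^{d-1}.
\end{equation}
Since $M_{n-1}\le M_n/2$, at most $2^{-s}M_n$ boxes have $|\bl|<n-s$. For $n\ge1$, the bound in \eqref{expansion} shows that the sparse grid interpolant of $f\in\cK$ satisfies
\begin{equation}\label{tail}
f^{(1)}_n=\sum_{|\bl|\le n}\sum_{R\in\cD_{\bl}}v_R\phi_R,\qquad \|f-f_n^{(1)}\|_\infty\le C4^{-n}n^{d-1}.
\end{equation}
Finally, for $0<\epsilon\le1/2$,
\begin{equation}\label{convert}
4^{-n}(n+1)^{d-1}\asymp\epsilon\quad\text{implies}\quad M_n\asymp M(\epsilon).
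\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper bounds using sparse grids}\label{sec3}

Like Montanelli and Du, we approximate $f_n^{(1)}$. We make two changes. First, the accuracy of each hat function depends on its level, so that most hat functions cost $\cO(1)$ units. Second, we fold the cube so that one subnetwork serves many hat functions. Folding is a familiar device \cite{Telgarsky}, as is the storage of $N^2$ coefficients between two layers of $N$ units \cite{DDFHP,KL,SYZ}. What gives the correct logarithm is that a bounded number of folds serves all the fine levels.

\subsection{Approximating hat functions with three layers}

The next proposition is known \cite{DDFHP,SYZ}. Appendix A contains a proof.

\stmt{Proposition 1.}\textit{A continuous function that is affine on each of $J^2$ equal subintervals of an interval is computed there by a ReLU network of depth $2$ and size $\cO(J)$.}

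\medskip
It yields a constant-depth version of the multiplication used in \cite{MD,Yarotsky}, again with exact zeros.

\stmt{Proposition 2.}\textit{For every dyadic box $R$ and $0<\delta\le1$, there is a ReLU network $\widetilde\phi_{R,\delta}$ of depth $3$ and size $\cO(\delta^{-1/4})$ that vanishes wherever $\phi_R$ does and satisfies $\|\phi_R-\widetilde\phi_{R,\delta}\|_\infty\le\delta$.}

\prf The first layer computes the $d$ factors $z_j\in[0,1]$ of $\phi_R$ with three units each. In the identity
\[
z_1\cdots z_d=\frac1{d!}\sum_{\be\in\{0,1\}^d}(-1)^{d-|\be|}(\be\cdot\bz)^d,
\]
replace $t\mapsto t^d$ by its piecewise linear interpolant on $J^2$ equal subintervals of $[0,d]$. The error is $\cO(J^{-4})$, so Proposition 1 applies with $J=\cO(\delta^{-1/4})$. If $z_j=0$, the terms with $e_j=0$ and $e_j=1$ cancel.\done

\subsection{Approximating sparse grids by folded networks}

\stmt{Theorem 1.}\textit{Let $d\ge1$ and $0<\epsilon\le1/2$.}

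\textit{(a) There is a ReLU network with linear weights, of depth $5$ and size $\cO(\epsilon^{-\frac14}|\log_2\epsilon|^{\frac34(d-1)})$, that approximates every $f\in\cK$ with uniform accuracy $\epsilon$. It has $\cO(M(\epsilon))$ weights.}

\textit{(b) There is also such a network of depth $3$ and size $\cO(M(\epsilon))$ in which only the output weights depend on $f$.}

\textit{In both cases the weights are computed from $\cO(M(\epsilon))$ values of $f$.}

\prf Let $n$ be larger than a constant depending on $d$. For $|\bl|\le n$, put
\[
\delta_{\bl}=4^{|\bl|-n}\,2^{-\min(|\bl|,\,n-|\bl|)/10}.
\]
Suppose that each $\phi_R$ in $f_n^{(1)}$, $R\in\cD_{\bl}$, is replaced by a function that is within $\delta_{\bl}$ of it and vanishes wherever it does. At any point, at most one box of each level contributes. By \eqref{expansion} and \eqref{tail}, the resulting function $f_N$ satisfies
\begin{equation}\label{error}
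\|f-f_N\|_\infty\le C4^{-n}n^{d-1}+\sum_{|\bl|\le n}4^{-|\bl|}\delta_{\bl}\le C4^{-n}n^{d-1}.
\end{equation}
We take the least admissible $n$ for which this is at most $\epsilon$. Then $M_n=\cO(M(\epsilon))$ by \eqref{convert}.

For (b), use the networks $\widetilde\phi_{R,\delta_{\bl}}$ side by side. Their total size is at most a constant times
\begin{equation}\label{cost}
\sum_{|\bl|\le n}2^{|\bl|}\delta_{\bl}^{-1/4}\le2^n\sum_{|\bl|\le n}2^{-\frac{19}{40}(n-|\bl|)}\le CM_n .
\end{equation}

For (a), we assign to each $\bl$ a coarser level $\bm(\bl)\le\bl$ (componentwise), to be chosen below. Fix a value $\bm$ of this map, and define the fold
\[
\tau(\bx)=\big(\operatorname{dist}(2^{m_j}x_j,2\Z)\big)_{j=1}^d .
\]
It maps each $Q\in\cD_{\bm}$ affinely onto $\Omega$. If $R\in\cD_{\bl}$ and $R\subset Q$, then $\tau(R)\in\cD_{\bl-\bm}$ and $\phi_R=\phi_{\tau(R)}\circ\tau$ on $Q$. Define on all of $\Omega$
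\[
F_Q(\bx)=\sum_{\bl:\ \bm(\bl)=\bm}\ \sum_{R\in\cD_{\bl},\,R\subset Q}v_R\,\widetilde\phi_{\tau(R),\delta_{\bl}}(\tau(\bx)).
\]
This function vanishes on $\partial Q$. Since $|v_R|\le1$, its Lipschitz constant for the $\ell^1$ distance is at most some $\Gamma$ that does not depend on $f$. Let $\zeta_Q(\bx)$ be the $\ell^1$ distance from $\bx$ to $Q$. Then $|F_Q|\le\Gamma\zeta_Q$ outside $Q$, so
\begin{equation}\label{gate}
\sigma(F_Q-\Gamma\zeta_Q)-\sigma(-F_Q-\Gamma\zeta_Q)=F_Q\,1_Q\quad\text{on }\Omega.
\end{equation}
The sum $f_N$ of these functions over all $\bm$ and $Q$ therefore satisfies \eqref{error}.

For each $\bm$, the layers are as follows.
\begin{itemize}
\item Layer 1 computes $\tau(\bx)$ with $\cO(2^{|\bm|})$ units.
\item Layers 2--4 compute $\widetilde\phi_{S,\delta_{\bl}}(\tau(\bx))$ for all $\bl$ with $\bm(\bl)=\bm$ and all $S\in\cD_{\bl-\bm}$. These subnetworks are shared by all $Q$.
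\item The input is carried through layers 1--3 by $x_j=\sigma(x_j)$, and layer 4 computes each $\zeta_Q$ with $2d$ units.
\item Layer 5 consists of the units in \eqref{gate}. Only its weights depend on $f$, and they are affine in the $v_R$.
\end{itemize}
The size is thus at most a constant times
\begin{equation}\label{size}
\sum_{\bm}2^{|\bm|}+\sum_{|\bl|\le n}2^{|\bl|-|\bm(\bl)|}\delta_{\bl}^{-1/4},
\end{equation}
where the first sum runs over the distinct values of $\bm(\bl)$.

If $|\bl|<3n/4$, take any $\bm(\bl)\le\bl$ with $|\bm(\bl)|=\lfloor3|\bl|/5\rfloor$. These levels contribute $\cO(n^d2^{9n/20})$ to the first sum in \eqref{size}. They contribute at most $2\sum_{\bl}2^{n/2-3|\bl|/40}=\cO(2^{n/2})$ to the second.

If $|\bl|\ge3n/4$, round each $l_j$ down to a multiple of $\lfloor n/(8d)\rfloor$. The rounded vector $\bl^\flat$ takes $\cO(1)$ values. Let $\kappa=\lceil\frac12\log_2M_n\rceil$. For $n$ large, $|\bl^\flat|\ge5n/8\ge\kappa$, so we can choose $\bm(\bl)\le\bl^\flat$, depending only on $\bl^\flat$, with $|\bm(\bl)|=\kappa$. These levels contribute $\cO(2^\kappa)$ to the first sum and, by \eqref{cost}, $\cO(2^{-\kappa}M_n)$ to the second.

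Hence the size is $\cO(\sqrt{M_n})$, and the number of weights is $\cO(M_n)$.\done

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Matching lower bounds}\label{sec4}

By duality, a method that uses $k$ linear measurements gives an approximation of $G$ in $L^1(\Omega\times\Omega)$ by a kernel of rank at most $k$. We show that truncating \eqref{green} is optimal for this problem, up to constants.

Singular values alone do not give this. An error that is small in $L^1$ may be concentrated where many boxes overlap, and so affect many levels at once. Concentrated errors can indeed lower the rank in other settings, such as the Walsh system \cite{Malykhin}. We place the levels on separate copies of the cube, cut away the overlaps, and use the low rank to control what has been cut.

\subsection{Separating the levels}

Fix $n\ge0$ and write $M=M_n$. Let $\nu$ be $2^n$ times Lebesgue measure on $\Omega$, and let
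\[
Y=\{\bl\in\N_0^d:|\bl|=n\}\times\Omega,
\]
with the measure $\nu$ on each copy of $\Omega$. Then $\nu(Y)=M$. We ignore the boundaries of dyadic boxes, which are null sets.

For an integer $\mu\ge0$, let $\cP_\mu$ be the partition of $Y$ into the \textit{atoms} $\{\bl\}\times Q$ with $Q\in\cD_{\bl+\mu\one}$, where $\one=(1,\dots,1)$. Each atom has measure $2^{-d\mu}$. Let $P_\mu$ be the orthogonal projection in $L^2(Y)$ that averages over these atoms.

Functions on $\Omega$ and kernels on $\Omega\times\Omega$ are regarded as defined on $Y$ and $Y\times Y$ by ignoring the level. This does not increase ranks. We identify a kernel on $Y\times Y$ with its integral operator on $L^2(Y)$, and write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the sum of the singular values. The pairing $\langle U,F\rangle=\iint_{Y\times Y}UF$ satisfies $|\langle U,F\rangle|\le\|U\|\,\|F\|_*$. The \textit{rows} and \textit{columns} of a kernel or a set are its sections in the two variables.

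\stmt{Proposition 3.}\textit{For integers $s,\mu\ge0$ and measurable $z:Y\to[0,1]$,
\begin{equation}\label{hats}
\sum_{R:\ \nu(R)\le2^s}\nu(R)\,\|P_\mu(z\phi_R)\|_2^2\le C_s(1+\mu)^d\int_Yz\,d\nu,
\end{equation}
where $C_s$ depends only on $s$ and $d$.}

\prf Fix an atom $\{\bl\}\times Q$, and let $\bq=\bl+\mu\one$. For a level $\bm$ with $|\bm|\ge n-s$, put $r=\sum_j(m_j-q_j)_+$. Every $R\in\cD_{\bm}$ satisfies $\nu(Q\cap R)\le2^{-r}\nu(Q)$. The contribution of this atom and this level to \eqref{hats} is therefore at most
\[
\frac{2^s}{\nu(Q)}\sum_{R\in\cD_{\bm}}\Big(\int_{Q\cap R}z(\bl,\cdot)\,d\nu\Big)^2\le2^{s-r}\int_Qz(\bl,\cdot)\,d\nu .
\]
Moreover, $\sum_j(q_j-m_j)_+=|\bq|-|\bm|+r\le d\mu+s+r$. So at most $(2(d\mu+s+r)+1)^d$ levels $\bm$ have a given value of $r$. Summing over $r$ and over the atoms gives \eqref{hats}.\done

\subsection{Reweighting and removing overlaps}

The following is the reweighting lemma of Cohen, Lee, Musco, Musco, Peng and Sidford \cite{Cohen}, in our notation. Appendix B contains a proof.

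\stmt{Proposition 4.}\textit{Let $V$ be a space of $\cP_\mu$-measurable functions of dimension $k$, and let $T>0$. There is a $\cP_\mu$-measurable $w:Y\to[0,1]$ such that $\nu\{w\ne1\}\le k/T$ and $\|wv\|_\infty^2\le T\|wv\|_2^2$ for all $v\in V$.}

\medskip
Call a kernel $U$ on $Y\times Y$ \textit{$\mu$-admissible} if it is $\cP_\mu\times\cP_\mu$-measurable, $|U|\le1$, and all its rows and columns have $L^2(Y)$ norm at most $1$. The sum of such a kernel over all pairs of levels may be large. It becomes bounded, independently of $n$, after we remove pieces of exponentially small operator norm. The reason, familiar from hyperbolic cross approximation \cite{DTU}, is that boxes of equal volume and very different shapes have a small intersection.

\stmt{Proposition 5.}\textit{Let $U$ be $\mu$-admissible, and let $D\ge1$ be an integer. There is a finite decomposition $U=U_\circ+\sum_{\Delta\ge D+\mu}U_\Delta$ in which $U_\Delta$ is $\cP_{\mu+\Delta}\times\cP_{\mu+\Delta}$-measurable and
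\begin{equation}\label{cut}
\sum_{\bl,\bl'}|U_\circ(\bl,\bx;\bl',\by)|\le C(D+\mu)^{2d},\qquad \big\|\,|U_\Delta|\,\big\|\le C2^{-\Delta/4}.
\end{equation}
Here $|U_\Delta|$ is the pointwise absolute value of the kernel.}

\prf For $j\ge0$, let
\[
S_j=\{2^{-j-1}<|U|\le2^{-j}\},\qquad\beta_j=2j+2+d\mu,\qquad D_j=D+8\beta_j.
\]
Each row and each column of $S_j$ has measure at most $4^{j+1}$. It therefore consists of at most $2^{\beta_j}$ atoms of $\cP_\mu$.

Say that a point $(\bl,\bx;\bl',\by)\in S_j$ has a \textit{collision at distance} $\Delta$ if $(\bm,\bx;\bm',\by)\in S_j$ for some levels $\bm,\bm'$ with
\[
\max\big(|\bl-\bm|_\infty,\,|\bl'-\bm'|_\infty\big)=\Delta.
\]
Such levels satisfy $\bm\le\bl+\Delta\one$ and $\bm'\le\bl'+\Delta\one$, so this property is $\cP_{\mu+\Delta}\times\cP_{\mu+\Delta}$-measurable. For $\Delta\ge D_j$, let $S_{j,\Delta}$ be the set of points of $S_j$ that have a collision at distance $\Delta$ and none at a distance in $[D_j,\Delta)$. Let $U_\Delta$ be the restriction of $U$ to $\bigcup_jS_{j,\Delta}$, and let $U_\circ$ be the rest of $U$. Only values $D+\mu\le\Delta\le n$ occur.

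Fix $\bx$, $\by$ and $j$. Any two pairs $(\bl,\bl')$ for which the point lies in $S_j$ and remains in $U_\circ$ are at distance less than $D_j$. There are thus at most $D_j^{2d}$ such pairs. Since $\sum_j2^{-j}D_j^{2d}\le C(D+\mu)^{2d}$, the first bound follows.

For the second bound, consider the points of $S_{j,\Delta}$ that have a collision with $|\bl'-\bm'|_\infty=\Delta$ and $|\bl-\bm|_\infty\le\Delta$. Fix a row $(\bl,\bx)$. There are at most $(2\Delta+1)^d$ choices of $\bm$. For each of them, $\by$ must lie in $Q\cap Q'$, where $\{\bl'\}\times Q$ is an atom in the row $(\bl,\bx)$ of $S_j$ and $\{\bm'\}\times Q'$ is an atom in the row $(\bm,\bx)$. There are at most $4^{\beta_j}$ such pairs of atoms. Because $|\bl'|=|\bm'|=n$, we have $\sum_i\max(l_i',m_i')\ge n+\Delta$, and hence $\nu(Q\cap Q')\le2^{-\Delta}$.

The set under consideration therefore has rows of measure at most $(2\Delta+1)^d4^{\beta_j}2^{-\Delta}$. Its columns have measure at most $2^{\beta_j}$. By Schur's test and $\beta_j\le\Delta/8$, its indicator has operator norm at most
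\[
\big((2\Delta+1)^d\,8^{\beta_j}2^{-\Delta}\big)^{1/2}\le(2\Delta+1)^{d/2}2^{-5\Delta/16}\le C2^{-\Delta/4}.
\]
The other points of $S_{j,\Delta}$ are handled by exchanging rows and columns. Multiplying by $2^{-j}$ and summing over $j$ gives the second bound.\done

\subsection{Low-rank approximation of the Green's function}

\stmt{Proposition 6.}\textit{There is $c_*>0$, depending only on $d$, such that for every $n\ge0$ and every kernel $H\in L^2(\Omega\times\Omega)$ of rank at most $c_*M_n$,
\begin{equation}
\iint_{\Omega\times\Omega}|G-H|\,d\bx\,d\by\ge c_*8^{-n}M_n .
\end{equation}}

\prf \textit{Step 1: a lower bound in the norm $\|\cdot\|_*$.} Let $\Phi$ be the $M\times M$ matrix with entries $\Phi_{QR}=\int_Q\phi_R\,d\nu$, where $\nu(Q)=\nu(R)=1$. Its column $R$ lists the coordinates of $P_0\phi_R$ in the orthonormal system of indicators of the atoms of $\cP_0$. Its trace is $2^{-d}M$, and by Proposition 3 the sum of the squares of its entries is at most $CM$. If $J$ of its singular values are at least $2^{-d-1}$, then
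\[
2^{-d}M\le\|\Phi\|_*\le2^{-d-1}M+(CJM)^{1/2}.
\]
So $J\ge c_0M$ for some $c_0\in(0,1]$ that depends only on $d$.

Fix an integer $s$ with $2^{-s}\le c_0/4$, and assume that $H$ has rank at most $c_0M/4$. Put
\begin{equation}
K=\sum_{R:\ \nu(R)\le2^s}\nu(R)\,\phi_R\otimes\phi_R,\qquad E=4^d2^n(G-H),\qquad A=K-E .
\end{equation}
By \eqref{green}, $K$ is obtained from $4^d2^nG$ by omitting at most $2^{-s}M$ terms. Hence $A$ has rank at most $c_0M/2$. The operator $P_0KP_0$ is $\Phi\Phi^T$ plus a positive semidefinite operator, so it has at least $c_0M$ eigenvalues that are at least $4^{-d-1}$. Consequently, with $c_1=4^{-d-1}c_0/2$,
\begin{equation}\label{spectral}
\|P_0KP_0-Z\|_*\ge c_1M\quad\text{whenever}\quad\operatorname{rank}Z\le c_0M/2.
\end{equation}
Write $\|E\|_1=\iint_{\Omega\times\Omega}|E|\,d\nu\,d\nu$, an integral over a single copy of $\Omega\times\Omega$. Since $\|E\|_1=4^d8^n\iint|G-H|\,d\bx\,d\by$, we must prove that $M\le C\|E\|_1$.

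\medskip
\textit{Step 2: reweighting.} We define $\cP_\mu$-measurable functions $w_\mu,w_\mu':Y\to[0,1]$ by downward induction on $\mu$. We use the notation
\[
W_\mu=\prod_{r\ge\mu}w_r,\qquad W'_\mu=\prod_{r\ge\mu}w'_r,\qquad F_\mu=P_\mu W_\mu FW'_\mu P_\mu\quad(F=K,E,A),
\]
where functions act by multiplication. Thus $K_\mu=A_\mu+E_\mu$.

Choose an integer $\mu_*\ge0$ with $\|A\|_*\le(1+\mu_*)M$. No constant below depends on $\mu_*$. For $\mu>\mu_*$, set $w_\mu=w_\mu'=1$. For $\mu\le\mu_*$, apply Proposition 4 to the range of $P_\mu W_{\mu+1}AW'_{\mu+1}P_\mu$ to obtain $w_\mu$, and to the range of its adjoint to obtain $w'_\mu$. In both cases use the parameter $T_\mu=T(1+\mu)^2$, with $T\ge1$ to be fixed shortly. Since $w_\mu$ and $w'_\mu$ commute with $P_\mu$,
\begin{equation}\label{flat}
\|g\|_\infty^2\le T_\mu\|g\|_2^2\quad\text{for all $g$ in the range of $A_\mu$ or of $A_\mu^*$,}\quad\mu\le\mu_*.
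\end{equation}
Moreover, $\int_Y(1-W_0)\,d\nu\le\sum_\mu M/T_\mu\le2M/T$, and the same holds for $W_0'$.

We have $K_\mu=\sum_R\nu(R)\,P_\mu(W_\mu\phi_R)\otimes P_\mu(W'_\mu\phi_R)$, where $R$ runs over the boxes in the definition of $K$. The Cauchy--Schwarz inequality and Proposition 3 give
\begin{equation}\label{Kmu}
\|K_\mu\|_*\le C(1+\mu)^dM .
\end{equation}
The same argument applies to the two terms of
\[
P_0KP_0-K_0=P_0(1-W_0)KP_0+P_0W_0K(1-W_0')P_0,
\]
and gives $\|P_0KP_0-K_0\|_*\le CT^{-1/2}M$. We fix $T$, depending only on $d$, so that this is at most $c_1M/2$. Then \eqref{spectral} with $Z=A_0$ yields
\begin{equation}\label{E0}
\|E_0\|_*\ge c_1M/2 .
\end{equation}

\medskip
\textit{Step 3: testing the error.} Let $D\ge1$ be an integer, and set
\[
B=\sup_{\mu\ge0}\frac{\|E_\mu\|_*}{(1+\mu)^{2d+2}},\qquad X=D^{2d}\|E\|_1+2^{-D/8}B .
\]
These numbers are finite, by \eqref{Kmu} and $\|A_\mu\|_*\le\|A\|_*$. The constants below do not depend on $D$. We claim that
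\begin{equation}\label{test}
|\langle U,E_\mu\rangle|\le C(1+\mu)^{2d}X\quad\text{for every $\mu$-admissible }U.
\end{equation}
Indeed, $\langle U,E_\mu\rangle=\langle U,W_\mu EW_\mu'\rangle$, and we decompose $U$ by Proposition 5. Since $E$ does not depend on the levels, $U_\circ$ contributes at most $C(D+\mu)^{2d}\|E\|_1$.

For $U_\Delta$, write $W_\mu=\omega W_{\mu+\Delta}$ and $W'_\mu=\omega'W'_{\mu+\Delta}$, where $\omega=w_\mu\cdots w_{\mu+\Delta-1}$ and $\omega'$ is defined in the same way. Both factors are $\cP_{\mu+\Delta}$-measurable and take values in $[0,1]$. Hence
\[
|\langle U_\Delta,W_\mu EW'_\mu\rangle|=|\langle\omega U_\Delta\omega',E_{\mu+\Delta}\rangle|\le C2^{-\Delta/4}(1+\mu+\Delta)^{2d+2}B .
\]
The sum of these bounds over $\Delta\ge D+\mu$ is at most $C2^{-D/8}B$. This proves \eqref{test}.

\medskip
\textit{Step 4: using the low rank.} For $\mu\le\mu_*$, take a singular value decomposition $A_\mu=\sum_is_i\,g_i\otimes g_i'$ with $s_i>0$, and let $U=\sum_ig_i\otimes g_i'$. By \eqref{flat}, $\sum_ig_i^2\le T_\mu$ and $\sum_i(g_i')^2\le T_\mu$ pointwise. So $U/T_\mu$ is $\mu$-admissible. Since $\|U\|\le1$, the bounds \eqref{Kmu} and \eqref{test} give
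\[
\|A_\mu\|_*=\langle U,K_\mu\rangle-\langle U,E_\mu\rangle\le C(1+\mu)^dM+C(1+\mu)^{2d+2}X .
\]
For $\mu>\mu_*$, we have $\|A_\mu\|_*\le(1+\mu)M$. Adding \eqref{Kmu} in both cases, we obtain
\begin{equation}\label{B}
B\le C(M+X).
\end{equation}

The atoms of $\cP_0$ have measure $1$, so every $\cP_0\times\cP_0$-measurable kernel of operator norm at most $1$ is $0$-admissible. Thus \eqref{test} gives $\|E_0\|_*\le CX$, and \eqref{E0} gives $M\le CX$. By \eqref{B}, $B\le CX$. Therefore
\[
X\le D^{2d}\|E\|_1+C2^{-D/8}X .
\]
We now fix $D$, depending only on $d$, so that $C2^{-D/8}\le1/2$. Then $X\le2D^{2d}\|E\|_1$, and hence $M\le C\|E\|_1$.\done

\subsection{Optimality of the networks}

\stmt{Theorem 2.}\textit{For every $d\ge1$ there are $c,\epsilon_0>0$ such that the following statements hold for $0<\epsilon<\epsilon_0$.}

\textit{(a) Suppose that a method approximates every $f\in\cK$ with uniform accuracy $\epsilon$, and that its output is an arbitrary function of the values of $k$ linear functionals on $X^{2,\infty}(\Omega)$, which may be chosen adaptively. Then $k\ge cM(\epsilon)$.}

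\textit{(b) A network with linear weights and accuracy $\epsilon$ on $\cK$ has at least $cM(\epsilon)$ nonconstant weights, and size at least $c\,\epsilon^{-\frac14}|\log_2\epsilon|^{\frac34(d-1)}$. If only its output weights depend on $f$, its size is at least $cM(\epsilon)$. This holds for any depth and any activation function, even if connections may skip layers.}

\prf (a) Let $\Lambda_1,\dots,\Lambda_k$ be the functionals that the method uses for $f=0$. If they all vanish on some $f\in\cK$, then $f$ and $-f$ produce the same output, so $\|f\|_\infty\le\epsilon$.

Divide $\Omega$ into equal cubes, and let $\overline G$ be the average of $G$ over products of these cubes. Since $G$ is continuous, we can take the cubes so small that $|G-\overline G|\le\epsilon$. Let $\mathcal S$ be the finite-dimensional space of functions that are constant on each cube. There are $u_i\in\mathcal S$ such that $\Lambda_i(Gg)=\int_\Omega u_ig$ for all $g\in\mathcal S$. Let $V$ be their span.

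If $g\in\mathcal S$ is orthogonal to $V$ and $\|g\|_\infty\le1$, then $Gg\in\cK$ is annihilated by the $\Lambda_i$. Hence $\|\overline Gg\|_\infty\le\|Gg\|_\infty\le\epsilon$. By the duality of the $L^1$ and $L^\infty$ norms on $\mathcal S$, each row $\overline G(\bx,\cdot)$ is within $L^1$ distance $\epsilon$ of some $H(\bx,\cdot)\in V$. We make one such choice for each cube. The kernel $H$ is then bounded, has rank at most $k$, and satisfies $\iint|G-H|\le2\epsilon$.

Let $n$ be the largest integer with $c_*8^{-n}M_n>2\epsilon$; it exists when $\epsilon<c_*/2$. Proposition 6 forces $k>c_*M_n$. Since $8^{-n}M_n\asymp4^{-n}(n+1)^{d-1}$, the maximality of $n$ and \eqref{convert} give $M_n\asymp M(\epsilon)$.

(b) The network is determined by the linear parts of its nonconstant weights, so (a) bounds their number from below. A network of size $N$ has at most $(N+1)(N+d+1)$ weights, of which at most $N+d+1$ belong to the output. Both bounds on $N$ follow after decreasing $c$ and $\epsilon_0$.\done

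%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

Theorems 1 and 2 give the sharp form of the theorem of Montanelli and Du for networks with linear weights. The optimal number of samples and of weights is $M(\epsilon)$, and the optimal size is $\sqrt{M(\epsilon)}$, all up to constants. A single network of depth $5$ attains the three at once, so further layers cannot improve any of these orders.

Theorem 2(a) is also a statement about sparse grids. Together with \eqref{tail}, it shows that the best uniform error on $\cK$ from $k$ function values, or from $k$ arbitrary linear functionals, has order $k^{-2}(\log k)^{3(d-1)}$. Piecewise linear sparse grid interpolation attains this order.

Our size bounds from below do not cover weights that depend nonlinearly on $f$, and the distinction is real. By an estimate of Belinsky (see \cite{DTU}), the Kolmogorov widths in the uniform norm of the periodic mixed Sobolev ball of order two in $L^2$ are $\cO(k^{-2}(\log k)^{2(d-1)+1/2})$. This order was recently shown to be sharp \cite{BNU}. By odd reflection, there are subspaces of dimension $\cO(\epsilon^{-1/2}|\log_2\epsilon|^{d-3/4})$ that approximate $\cK$ to accuracy $\epsilon$. For $d\ge2$ this is of smaller order than $M(\epsilon)$, so by Theorem 2 the coefficients in such subspaces cannot be chosen linearly.

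We have not tried to minimize the depth or the dependence of the constants on $d$. The proof of Proposition 6 uses the kernel $G$ only through its expansion in localized functions. It would be interesting to carry it over to mixed derivatives of other orders.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition 1}

After scaling, the function $g$ is defined on $[0,J^2]$ and has integer breakpoints. Let $\gamma_i$ be the jump of $g'$ at $i$ for $0<i<J^2$, and let $\gamma_i=0$ for the other integers. Consider the blocks $I_b=[bJ-\frac12,(b+1)J-\frac12]$, $b\in\Z$, and call their endpoints and midpoints \textit{coarse knots}. With $\cO(J)$ units in the first layer, every continuous piecewise linear function with coarse knots is, on $[0,J^2]$, an affine function of that layer.

For each $0\le a<J$, each parity $e$ and each sign, define such a function $h^\pm_{a,e}$ as follows. On the blocks with $b\equiv e\pmod 2$, it equals $\sigma(\pm\gamma_{bJ+a})(t-bJ-a)$. At the midpoints of the other blocks, it equals zero.

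On a block of the first kind, the slope of $\sigma(h^\pm_{a,e})$ jumps by $\sigma(\pm\gamma_{bJ+a})$ at $bJ+a$. All the other breakpoints of $\sigma(h^\pm_{a,e})$ are coarse knots. Hence
\[
h=g-\sum_{a,e}\big(\sigma(h^+_{a,e})-\sigma(h^-_{a,e})\big)
\]
has only coarse knots. Writing $h=\sigma(h)-\sigma(-h)$, we obtain $g$ from $4J+2$ units in the second layer.\done

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition 4}

If $k=0$, take $w=1$. Otherwise, let $a$ be the measure of an atom, and let $b_Q\in\R^k$ list the values of a basis of $V$ on the atom $Q$. For $\gamma>0$, minimize
\[
\log\det\Sigma(u)-aT\sum_Q\log u_Q,\qquad \Sigma(u)=\gamma I+a\sum_Qu_Qb_Qb_Q^T,
\]
over $0<u_Q\le1$. The function tends to infinity when some $u_Q$ tends to zero, so a minimizer exists. It satisfies
\[
u_Q\,b_Q^T\Sigma(u)^{-1}b_Q\le T,\quad\text{with equality if }u_Q<1.
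\]
Since $a\sum_Qu_Qb_Q^T\Sigma(u)^{-1}b_Q\le k$, the set $\{u<1\}$ has measure at most $k/T$.

If $v\in V$ has coordinate vector $\xi$, the Cauchy--Schwarz inequality gives
\[
u_Q(b_Q\cdot\xi)^2\le T\,\xi^T\Sigma(u)\xi=T\big(\gamma|\xi|^2+\|\sqrt u\,v\|_2^2\big).
\]
Let $\gamma\to0$ along a sequence for which $u$ converges and the set $\{u<1\}$ does not change. The limit $w$ of $\sqrt u$ has both required properties.\done

\end{document}
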